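\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{The minimal duration of exactly Gaussian sequential estimation for the Cox--Ingersoll--Ross models}
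\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cox--Ingersoll--Ross process $\dd X=(a-bX)\dd t+\sqrt{\sigma X}\,\dd W$ is observed continuously, with $\sigma$ known and both $a$ and $b$ unknown. Randomised sequential procedures whose error has a prescribed Gaussian law for all $a,b>0$ are studied. On compact subsets of the region $a>\sigma/2$, $b>0$, their minimal mean duration is found up to a term that stays bounded as the precision $H$ tends to infinity. For an estimator of $b$ with law $\cN(b,1/H)$ it equals $2bH+(2/b)\ln H+O(1)$. The upper bound is uniform on any compact set fixed in advance. The lower bound holds on average over any compact set of positive area, and it covers all sub-Gaussian procedures. Thus the Cram\'er--Rao bound is missed by a logarithmic term. In contrast, for an exactly Gaussian estimator of the pair $(a,b)$ with a prescribed diagonal covariance matrix, the Cram\'er--Rao bound on the mean duration is attained up to a bounded term.
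\end{abstract}

\section{Introduction}

\subsection{Motivations}

We consider the Cox--Ingersoll--Ross (CIR) process \citep{CIR85}
\begin{equation}\label{CIR}
\dd X_t=(a-bX_t)\,\dd t+\sqrt{\sigma X_t}\,\dd W_t,\qquad X_0=x>0,
\end{equation}
where $\sigma>0$ is known and $a,b>0$ are unknown. A sequential procedure consists of an a.s.\ finite stopping time $\tau$ and an estimator based on the observations up to $\tau$. Auxiliary randomisation is allowed.

When only one drift parameter is unknown, guaranteed estimation has an ideal solution, due to \citet{Nov72}; see also \citet[Chapter 17]{LS01} and \citet{NSK25}. One stops when the observed Fisher information reaches a level $H$. The error of the maximum likelihood estimator (MLE) is then exactly $\cN(0,1/H)$, whatever the value of the parameter. So the risk for every loss function of the error is known in advance, confidence intervals are exact, and no information is wasted.

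With two unknown parameters the information is a random matrix, which a stopping time cannot make deterministic. The usual response is to weaken the guarantee. \citet{KP85} and \citet{GK01} average a random number of sequential estimators and bound the mean square error. For the model \eqref{CIR} this approach was developed by \citet{BNP25a}, and with a deadline by \citet{BNP25b}. In the latter paper the two-parameter guarantee is an upper bound for the mean square error on a known compact subset of $\{a>\sigma/2\}$. It contains the worst squared condition number of the Fisher matrix, and optimality is proved to the first order.

This leaves the following question. \emph{How long must the process be observed if one wants Novikov's exact guarantee although both parameters are unknown?}

\subsection{Main contributions}

We answer this question up to a bounded term, on any compact set $K\subset\{a>\sigma/2,\ b>0\}$. Our procedures depend on $K$, but their errors are exactly Gaussian for all $a,b>0$.

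For the mean reversion speed $b$, the Cram\'er--Rao bound suggests the duration $2bH$. We prove that, if $K$ has positive area, then
\begin{equation}\label{main}
\inf\ \sup_{(a,b)\in K}\Big(\E_{a,b}\,\tau-2bH-\frac{2}{b}\ln H\Big)=O(1)\qquad\mbox{as}\quad H\to\infty,
\end{equation}
where the infimum is over all procedures with $\wh b\sim\cN(b,1/H)$ for all $a,b>0$ (Theorems \ref{Th.up1} and \ref{Th.low1}). The same holds if the error is only required to be sub-Gaussian with variance proxy $1/H$. The logarithm contrasts with the bounded cost of an unknown variance in fixed-width estimation of a normal mean \citep{Sim68}. It has a global cause: the guarantee must also hold near the critical point $(a,b)=(\sigma/2,0)$, and this delays the procedure at parameters far from that point.

For the pair $(a,b)$ and a diagonal covariance matrix $\Sigma/H$ there is no logarithm. The Cram\'er--Rao bound on the mean duration is attained up to a constant, uniformly on $K$ (Theorems \ref{Th.up2} and \ref{Th.low2}).

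The mere existence of an exactly Gaussian estimator is elementary (Lemma \ref{Le.crude}); the difficulty is the duration. We stop near the information bound and propose a randomised correction of the MLE. With probability $O(1/H)$ the proposal is rejected. The observations are then completed to an experiment with a Gaussian sufficient statistic, where the law of the estimator can be repaired exactly.

Several ingredients are classical. The repair is the maximal coupling \citep{Lin92}. Theorem \ref{Th.LLT} is a saddlepoint approximation of the type of \citet{Dan54} and \citet{BN83}. The lower bound uses the method of mixtures and the principle that each unknown parameter costs $\frac12\ln H$ units of information; see \citet{Pol78} and \citet{Ris84}. Martingale estimators with predictable weights, as in Lemma \ref{Le.crude}, appear in \citet{KV17}, \citet{DMST18} and \citet{KDLMW21}. The last paper also proves a logarithmic lower bound, but there the logarithm multiplies the risk and comes from a worst-case adaptive design. To our knowledge, neither \eqref{main} nor the two-dimensional bound was known.

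\subsection{Organisation of the paper}

Section \ref{sec.scheme} describes the two-step scheme. Sections \ref{sec.scalar} and \ref{sec.vector} apply it to $b$ and to $(a,b)$, and give the lower bounds. Section \ref{sec.LLT} contains the local limit theorem and the analysis of the first step. Section \ref{sec.concl} concludes, and two auxiliary lemmas are proved in the Appendix.

\section{Two-step sequential procedures}\label{sec.scheme}

\subsection{Likelihood}

Replacing $X$ by $2X/\sigma$, we assume from now on that $\sigma=2$. This leaves $b$ unchanged and multiplies $a$ by a constant. We use the parameter $\theta=(\nu,b)^\top$ with $\nu=a-1$, and put
\[
\Theta=(-1,\infty)\times(0,\infty),\qquad \Theta_+=(0,\infty)^2 .
\]
Thus $\Theta$ corresponds to $a,b>0$, and $\Theta_+$ to $a>\sigma/2$, $b>0$. The ergodic density is $q_\theta(u)=b^{\nu+1}u^\nu e^{-bu}/\Gamma(\nu+1)$. We write $\varphi(\,\cdot\,;R)$ for the density of $\cN(0,R)$.

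Let $V_t=\int_0^tX_s^{-1}\dd s$ and $U_t=\int_0^tX_s\,\dd s$. Define
\[
\xi(u)=\frac12\binom{\ln(u/x)}{x-u},\qquad
g(u)=\frac12\begin{pmatrix}1/u&-1\\-1&u\end{pmatrix},\qquad
G_t=\int_0^tg(X_s)\,\dd s,
\]
\[
S_t=\xi(X_t)+\binom{0}{t/2},\qquad L_t(\theta)=\exp\Big(\theta^\top S_t-\frac12\theta^\top G_t\theta\Big).
\]
By It\^o's formula, $M_t=S_t-G_t\theta$ is a local $\P_\theta$-martingale with bracket $G_t$ until $X$ hits zero. Zero can be hit only if $\nu<0$, and $V_t$ then diverges at the hitting time. By Girsanov's theorem,
\begin{equation}\label{lik}
\dd\P_{\theta'}/\dd\P_\theta=L_\tau(\theta')/L_\tau(\theta)
\end{equation}
for the observations up to a finite stopping time $\tau$. This holds if $\theta,\theta'\in\Theta_+$, and also if $\theta,\theta'\in\Theta$ and $G_\tau$ is bounded.

For $\theta\in\Theta_+$ the Fisher matrix $I(\theta)=\int g(u)q_\theta(u)\dd u$ and its inverse are
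\[
I(\theta)=\frac12\begin{pmatrix}b/\nu&-1\\-1&(\nu+1)/b\end{pmatrix},\qquad
I^{-1}(\theta)=2\begin{pmatrix}\nu(\nu+1)/b&\nu\\ \nu&b\end{pmatrix}.
\]
Since $I(\theta)\theta=(0,1/2)^\top$, the parameter is a smooth function of $I(\theta)$. The definition of $M$ can be rewritten as
\begin{equation}\label{Gdec}
G_t=tI(\theta)+\operatorname{diag}\Big(\frac{\xi_1(X_t)-M_{1,t}}{\nu},\ \frac{\xi_2(X_t)-M_{2,t}}{b}\Big).
\end{equation}
If $\bv\in\R^2$ and $\bv_2\neq0$, the function $\bv_1^2\xi_1/\nu+\bv_2^2\xi_2/b$ is bounded from above. Hence, by localisation, every stopping time satisfies
\begin{equation}\label{Wald}
\E_\theta\,\bv^\top G_\tau\bv\le \bv^\top I(\theta)\bv\ \E_\theta\tau+C,
\end{equation}
with $C$ locally bounded in $(\theta,\bv)$. Also, for $0<p<\min(\nu,b)$, the generator applied to $u^{-p}+e^{pu}$ is bounded from above. So, locally uniformly on $\Theta_+$,
\begin{equation}\label{Lyap}
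\E_\theta\big(X_\tau^{-p}+e^{pX_\tau}\big)\le C(1+t)\qquad\mbox{for all stopping times }\tau\le t .
\end{equation}

Finally, put $\vartheta_t=G_t^{-1}(0,t/2)^\top$. Since $U_tV_t>t^2$, we have $\vartheta_t\in\Theta_+$. The information matrix and the MLE are
\begin{equation}\label{MLE}
G_t=tI(\vartheta_t),\qquad \wt\theta_t=G_t^{-1}S_t=\vartheta_t+G_t^{-1}\xi(X_t).
\end{equation}
The path $t\mapsto\vartheta_t$ is continuously differentiable, with
\[
t\,\dot\vartheta_t=\psi(X_t,\vartheta_t),\qquad \psi(u,\vartheta)=\vartheta-I^{-1}(\vartheta)g(u)\vartheta .
\]

\subsection{The first step}

Fix a compact set $K\subset\Theta_+$. Choose an open rectangle $\cO\supset K$, and a compact rectangle $\cK\subset\Theta_+$ whose interior contains the closure of $\cO$.

Before observing, we draw a variable $\zeta$, which will be either a symmetric sign or standard Gaussian. We then choose a smooth boundary $T:\Theta_+\to(0,\infty)$, depending on $H$, on $\zeta$ and on a large tuning constant $A\ge1$. Set
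\[
\chi(u,\vartheta)=1-\frac{\nabla T(\vartheta)^\top\psi(u,\vartheta)}{T(\vartheta)},\qquad\mbox{so that}\qquad \int\chi(u,\vartheta)q_\vartheta(u)\,\dd u=1 .
\]
We require the following conditions for large $H$, with $C_0$ independent of $H$, $\zeta$ and $A$.
\begin{itemize}
\item[$\mathbf B_1$)] $T(\vartheta)\tr I(\vartheta)\ge H/C_0$ on $\Theta_+$.
\item[$\mathbf B_2$)] On $\cK$, the function $T$ and its first two derivatives are bounded by $C_0H$.
\item[$\mathbf B_3$)] $\chi\ge0$ on $(0,\infty)\times\cK$.
\end{itemize}

\emph{Convention.} In the proofs, the constants $C$ and $O(\cdot)$ depend only on $K$, $x$ and the target covariance. In particular, they do not depend on $A$. All statements hold for $H\ge H_0$, where $H_0$ may depend on $A$.

Let $\ell=\lambda H$, where the constant $\lambda$ is so large that $T\tr I\le\ell/4$ on $\cK$. The first step ends at the time
\[
\tau_1=\tau_0\wedge\inf\{t:\tr G_t\ge\ell/2\},\qquad\mbox{where}\quad \tau_0=\inf\{t>0:t\ge T(\vartheta_t)\}.
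\]
Since $\tr G_t\ge t$, we have $\tau_1\le\ell/2$. By $\mathbf B_1$), $\tr G_{\tau_1}\ge H/C_0$. We write $G$, $\vartheta$, $\wt\theta=(\wt\nu,\wt b)^\top$ and $\xi$ for the values of $G_t$, $\vartheta_t$, $\wt\theta_t$ and $\xi(X_t)$ at $\tau_1$. On the event
\[
\Omega_H=\big\{\tau_1=\tau_0,\ \ \vartheta\in\cO,\ \ |\xi|\le\ln^2H,\ \ |\zeta|\le\ln H\big\}
\]
we have
\begin{equation}\label{onOmega}
G=T(\vartheta)I(\vartheta),\qquad |\vartheta-\wt\theta|\le C|\xi|/H .
\end{equation}
Let $\omega$ denote the data of the first step, including $\zeta$. By \eqref{lik}, there is a $\sigma$-finite measure $\m$, not depending on $\theta$, such that
\begin{equation}\label{mm}
\P_\theta(\dd\omega)=\varphi(\wt\theta-\theta;G^{-1})\,\m(\dd\omega),\qquad\theta\in\Theta .
\end{equation}
We write $\m_\zeta$ for the corresponding measure when $\zeta$ is fixed. The next result is proved in Section \ref{sec.LLT}.

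\begin{proposition}\label{Pr.first}
Assume $\mathbf B_1)$--$\mathbf B_3)$, and fix $\zeta$ with $|\zeta|\le\ln H$.
\begin{enumerate}
\item On $\Omega_H$, the statistic $\vartheta$ is a function of $(X_{\tau_1},\wt\theta)$. Under $\m_\zeta$ restricted to $\Omega_H$, this pair has a density bounded by a function $F(u,\wt\theta)$ such that, for all $\wt\theta\in\cK$,
\begin{equation}\label{F}
\int F(u,\wt\theta)\,\dd u\le1+\frac CH,\qquad \int|\xi(u)|^2F(u,\wt\theta)\,\dd u\le C .
\end{equation}
\item For $\theta\in K$ we have $\P_\theta(\Omega_H^c\,|\,\zeta)\le C/H$ and $\E_\theta(\tau_1\,|\,\zeta)\le T(\theta)+C$.
\end{enumerate}
\end{proposition}

\subsection{The second step}

We use the following exact but inefficient procedure, which is constructed in the Appendix.

\begin{lemma}\label{Le.crude}
For every $\ell\ge1$ there is a sequential procedure whose estimator has the law $\cN(\theta,\ell^{-1}\Id)$ for every $\theta\in\Theta$ and every initial value $u$. Its mean duration is at most $C(\theta)(\ell+u)$, where $C(\theta)$ is locally bounded on $\Theta$.
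\end{lemma}

Run this procedure after $\tau_1$, and add a centred Gaussian noise with covariance $(\ell\,\Id-G)^{-1}-\ell^{-1}\Id$. Given $\omega$, the result $\theta^\circ$ has the law $\cN(\theta,(\ell\,\Id-G)^{-1})$. Put
\[
Z=\ell^{-1}\big(G\wt\theta+(\ell\,\Id-G)\theta^\circ\big),\qquad R=G^{-1}-\ell^{-1}\Id .
\]
Given $\omega$, the vector $Z$ is Gaussian with mean $\theta+\ell^{-1}G(\wt\theta-\theta)$ and covariance $\ell^{-1}\Id-\ell^{-2}G$. Multiplying its density by \eqref{mm} and using the Gaussian conditioning formula, we get
\begin{equation}\label{suff}
\P_\theta(\dd\omega,\,Z\in\dd z)=\varphi(z-\theta;\ell^{-1}\Id)\,\dd z\ \Q_z(\dd\omega),\qquad
\Q_z(\dd\omega)=\varphi(z-\wt\theta;R)\,\m(\dd\omega).
\end{equation}
The left side has total mass one for all $\theta$ in the open set $\Theta$. By completeness of the Gaussian family, $\Q_z$ is a probability measure for almost all $z$. Thus $Z\sim\cN(\theta,\ell^{-1}\Id)$, and the conditional law $\Q_z$ of $\omega$ given $Z=z$ does not involve $\theta$.

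Suppose that we want an estimator with the law $\cN(B\theta,\Sigma/H)$, where $B=(0,1)$ or $B=\Id$. Put $\Sigma_0=\Sigma-\lambda^{-1}BB^\top$. This matrix will be positive definite in both applications.

\begin{proposition}\label{Pr.exact}
Assume $\mathbf B_1)$--$\mathbf B_3)$. Let $Y$ be a statistic of the first step such that, for a constant $A_1\ge0$ and all $z\in\R^2$,
\begin{equation}\label{dom}
\Q_z(\Omega_H,\,Y\in\dd y)\le e^{A_1/H}\,\varphi(y-Bz;\Sigma_0/H)\,\dd y .
\end{equation}
Then there is a sequential procedure with finite mean duration whose estimator has the law $\cN(B\theta,\Sigma/H)$ for all $\theta\in\Theta$. For $\theta\in K$ it satisfies $\E_\theta\tau\le\E\,T(\theta)+C(1+A_1)$, where $\E$ is the average over $\zeta$.
\end{proposition}

\begin{proof}
On $\Omega_H$, with probability $e^{-A_1/H}$, we accept: we stop at $\tau_1$ and report $Y$. In all other cases we reject: we carry out the second step and report a draw from the normalisation of the measure $r_Z$, where
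\[
r_z(\dd y)=\varphi(y-Bz;\Sigma_0/H)\,\dd y-e^{-A_1/H}\,\Q_z(\Omega_H,\,Y\in\dd y).
\]
This measure does not depend on $\theta$, and it is nonnegative by \eqref{dom}.

To find the law of the reported value, we may imagine that the second step is always carried out. By \eqref{suff}, the mass of $r_z$ is the conditional probability of rejection given $Z=z$. Hence the reported value has the conditional law $\cN(BZ,\Sigma_0/H)$ given $Z$. Its unconditional law is therefore $\cN(B\theta,\Sigma/H)$.

By Lemma \ref{Le.crude},
\[
\E_\theta\tau\le\E_\theta\tau_1+C(\theta)\,\E_\theta(\ell+X_{\tau_1})\mathbf 1_{\{\mathrm{rejection}\}} .
\]
This is finite on $\Theta$, since $\E_\theta X_{\tau_1}\le x+a\ell/2$. Now let $\theta\in K$. We have $\P(|\zeta|>\ln H)\le C/H$. So Proposition \ref{Pr.first} gives $\E_\theta\tau_1\le\E\,T(\theta)+C$, and shows that the rejection probability is at most $(C+A_1)/H$. Finally, $\E_\theta X_{\tau_1}^2\le CH$ by \eqref{Lyap}, and the Cauchy--Schwarz inequality completes the proof.
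\end{proof}

\section{Scalar sequential procedure}\label{sec.scalar}

\subsection{Guaranteed estimation}

We estimate $b$ when $a$ is unknown, so $B=(0,1)$ and $\Sigma=1$. Let $\zeta=\pm1$ with equal probabilities, and put
\begin{equation}\label{proc1}
\rho=\sqrt{\ln H},\qquad T(\theta)=2bH+\frac2b\,(\rho^2+2\zeta\rho+A),\qquad Y=\wt b+\frac{\zeta\rho-1}{H\,\wt b}.
\end{equation}
In $Y$, the term $-1$ removes the leading bias of the MLE. The term $\zeta\rho$ restores the variance that was lost by observing longer.

\begin{theorem}\label{Th.up1}
For every compact set $K\subset\Theta_+$ there are constants $C$ and $H_0$ with the following property. For each $H\ge H_0$ there is a sequential procedure $(\tau,\wh b)$ such that $\wh b\sim\cN(b,1/H)$ and $\E_\theta\tau<\infty$ for all $\theta\in\Theta$, and
\[
\E_\theta\tau\le2bH+\frac2b\ln H+C\qquad\mbox{for all }\theta\in K .
\]
\end{theorem}

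\begin{proof}
We have $TI_{22}\ge H$, which gives $\mathbf B_1$) and $\lambda\ge4$. Condition $\mathbf B_2$) is clear. Condition $\mathbf B_3$) holds because $0\le\partial_bT\le T/b$ on $\cK$ and $\psi_2(u,\theta)=b-(\nu-bu)^2/u\le b$. Moreover, $\E\,T(\theta)=2bH+2(\ln H+A)/b$. By Proposition \ref{Pr.exact}, it remains to prove \eqref{dom} for a suitable $A$.

\emph{Step 1: factorisation.} On $\Omega_H$ put
\[
c=\frac{\rho^2+2\zeta\rho+A}{\vartheta_2^2},\qquad J=H+c,\qquad \kappa=\frac{\ell}{\ell-J},\qquad \kappa_0=\frac{\ell}{\ell-H}=\frac1{\Sigma_0}.
\]
By \eqref{onOmega}, $R_{22}=1/(\kappa J)$ and $R_{12}/R_{22}=\kappa\vartheta_1/\vartheta_2$. Hence $\varphi(z-\wt\theta;R)=\varphi_1\varphi_2$, where
\[
\varphi_1=\varphi\Big(z_2-\wt b;\frac1{\kappa J}\Big),\qquad
\varphi_2=\varphi\Big(z_1-\wt\nu-\kappa\frac{\vartheta_1}{\vartheta_2}(z_2-\wt b);\frac{\det R}{R_{22}}\Big).
\]
Fix $z$, $\zeta$ and a possible value $y$ of $Y$. Such values lie in a fixed compact subset of $(0,\infty)$, and $y$ determines $\wt b$. By Proposition \ref{Pr.first}, the density on the left of \eqref{dom}, divided by $\varphi(y-z_2;\Sigma_0/H)$, is at most $(D_1+D_{-1})/2$, where
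\[
D_\zeta=\frac{\dd\wt b}{\dd y}\iint\frac{\varphi_1}{\varphi(y-z_2;\Sigma_0/H)}\ \varphi_2\,F(u,\wt\theta)\,\dd u\,\dd\wt\nu .
\]
Here and below we integrate only over the values allowed by $\Omega_H$. From \eqref{proc1},
\begin{equation}\label{jac1}
\ln\frac{\dd\wt b}{\dd y}=\frac{\zeta\rho}{Hy^2}+O(1/H).
\end{equation}

\emph{Step 2: the first factor.} Put $k=\kappa_0(y-z_2)/y$ and $\eta=H(y-\wt b)$, so that $\wt b-z_2=ky/\kappa_0-\eta/H$. Up to errors $O(H^{-1}\ln^4H)$,
\[
\kappa J=\kappa_0H+\kappa_0^2c,\qquad c=\frac{\rho^2+2\zeta\rho+A}{y^2},\qquad \eta=\frac{\zeta\rho-1}{y}.
\]
Expanding the square in $\varphi_1$, we obtain, uniformly in $k\in\R$,
\begin{align}
\ln\frac{\varphi_1}{\varphi(y-z_2;\Sigma_0/H)}
&=-\frac{ck^2y^2}{2}+ky\eta+\frac{\kappa_0(c-\eta^2)}{2H}+O\Big(k^2+\frac1H\Big)\nonumber\\
&=-\frac{\rho^2+A}{2}\,k^2+\zeta\rho k(1-k)-k+\frac{2\kappa_0\zeta\rho}{Hy^2}+O\Big(k^2+\frac AH\Big).\label{first}
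\end{align}

\emph{Step 3: the second factor.} Let $\kappa_1$ and $v(\wt\nu)$ be the values of $\kappa$ and $H\det R/R_{22}$ obtained by replacing $\vartheta$ with $\wt\theta$. The number $\kappa_1=\kappa_0+O(\rho^2/H)$ does not depend on $(u,\wt\nu)$. The function $v$ is bounded away from $0$ and $\infty$, and its first two derivatives are bounded. By \eqref{onOmega},
\[
\varphi_2=\sqrt H\,\varphi\big(\sqrt H(z_1-\alpha\wt\nu)+\Delta_1;\ v(\wt\nu)+\Delta_2\big),
\]
where $|\Delta_1|\le C|\xi|(|k|+\rho/H)/\sqrt H$, $|\Delta_2|\le C|\xi|/H$, and
\begin{equation}\label{alpha}
\alpha=1-\kappa_1\frac{\wt b-z_2}{\wt b}=1-k+\frac{\kappa_0\zeta\rho}{Hy^2}+O\Big(\frac{1+\rho^2|k|}{H}\Big).
\end{equation}

\emph{Step 4: the case $|k|\le1/2$.} Here $|\Delta_1|+|\Delta_2|$ is uniformly $o(1)$, and it is at most $C|\xi|(k^2+1/H)$. We apply part 1 of Lemma \ref{Le.gauss}, integrate in $u$ by \eqref{F}, and then integrate in $\wt\nu$ by part 2 of the same lemma. This gives
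\[
\iint\varphi_2F\,\dd u\,\dd\wt\nu\le\frac1\alpha+C\Big(k^2+\frac1H\Big)
\le\exp\Big(k-\frac{\kappa_0\zeta\rho}{Hy^2}+Ck^2+\frac CH\Big).
\]
Together with \eqref{jac1} and \eqref{first}, we get
\[
D_\zeta\le\exp\Big(-\frac{\rho^2+A}{2}\,k^2+\zeta(p_1+p_2)+Ck^2+\frac{CA}{H}\Big),
\]
where $p_1=\rho k(1-k)$ and $p_2=(\kappa_0+1)\rho/(Hy^2)$ do not depend on $\zeta$. By part 3 of Lemma \ref{Le.gauss},
\[
\ln\cosh(p_1+p_2)\le\ln\cosh p_1+|p_1p_2|+\frac{p_2^2}{2}\le\frac{\rho^2k^2}{2}+Ck^2+\frac CH .
\]
Therefore $(D_1+D_{-1})/2\le\exp\big((C-A/2)k^2+CA/H\big)$, which is at most $e^{CA/H}$ for large $A$.

\emph{Step 5: the case $|k|>1/2$.} We have $|\Delta_1|\le1+|k|$, and $\wt\nu$ ranges over a bounded interval. So the integral of $\varphi_2F$ is at most $C\min\big(\sqrt H,(1+|k|)/|\alpha|\big)$. By \eqref{jac1} and \eqref{first},
\[
D_\zeta\le Ce^{(C-A/2)k^2}\ \Big[\min\big(\sqrt H,1/|\alpha|\big)\,e^{-\rho^2k^2/2+\rho|k||1-k|}\Big].
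\]
We claim that the bracket is bounded. If $|1-k|<\rho^{-2}$, this follows from $\sqrt H=e^{\rho^2/2}$. Otherwise \eqref{alpha} gives $|\alpha|\ge\rho^{-2}/2$. Since $|1-k|\le3|k|$, the bracket is then at most $2\rho^2e^{-\rho^2/16}$ for large $H$. Hence $D_\zeta\le1$ for large $A$.

Fixing such an $A$ proves \eqref{dom} with $A_1=CA$.
\end{proof}

\begin{remark}
The logarithm is needed only in Step 5, near $k=1$, where $\alpha$ vanishes. Geometrically, the least favourable direction for $b$ at $\theta$ is $I^{-1}(\theta)(0,1)^\top=2\theta$. So all the least favourable lines meet at $\theta=0$, that is, at $(a,b)=(\sigma/2,0)$. The lower bound uses the same point.
\end{remark}

\subsection{Optimality properties}

Let $\mathcal S_H$ be the class of all sequential procedures $(\tau,\wh b)$ such that
\begin{equation}\label{subG}
\E_\theta\,e^{h(\wh b-b)}\le e^{h^2/(2H)}\qquad\mbox{for all }h\in\R\mbox{ and }\theta\in\Theta_+ .
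\end{equation}
Every procedure with $\wh b\sim\cN(b,1/H)$ on $\Theta_+$ belongs to this class. Note that \eqref{subG} implies $\E_\theta\wh b=b$.

\begin{theorem}\label{Th.low1}
For every compact set $K\subset\Theta_+$ of positive area $|K|$ there are constants $C$ and $H_0$ such that, for all $H\ge H_0$ and $(\tau,\wh b)\in\mathcal S_H$,
\[
\frac1{|K|}\int_K\Big(\E_\theta\tau-2bH-\frac2b\ln H\Big)\dd\theta\ge-C .
\]
\end{theorem}

\begin{proof}
We may assume that $\int_K\E_\theta\tau\,\dd\theta<\infty$. Let $\Pi$ be the probability measure on $K$ with density proportional to $1/b$. Write $\overline\E=\int\Pi(\dd\theta)\E_\theta$ and $\overline L=\int L_\tau(\theta)\Pi(\dd\theta)$, and put
\[
\mathcal W=\int_\R e^{Hs\wh b-Hs^2/2}\varphi(s;1)\,\dd s=\frac1{\sqrt{1+H}}\exp\Big(\frac{H^2\,\wh b^{\,2}}{2(1+H)}\Big).
\]
We bound from below the three terms on the right of
\begin{equation}\label{three}
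\overline\E\ln L_\tau(\theta)=\overline\E\ln\frac{L_\tau(\theta)}{\overline L}+\overline\E\ln\frac{\overline L}{\mathcal W}+\overline\E\ln\mathcal W .
\end{equation}

\emph{The first term.} We start by showing that the procedure cannot stop very early. For $r>0$, let $\theta'=\theta+(0,r)^\top$ and $E=\{U_\tau\le H/8,\ \wh b\le b+r/2\}$. Under $\P_{\theta'}$, the process $(L_t(\theta)/L_t(\theta'))^2e^{-r^2U_t/2}$ is a positive local martingale. The Cauchy--Schwarz inequality and \eqref{subG} give
\[
\P_\theta(E)\le e^{r^2H/32}\,\P_{\theta'}(E)^{1/2}\le e^{-r^2H/32}.
\]
Also $\P_\theta(\wh b>b+r/2)\le e^{-r^2H/8}$. Letting $r\to\infty$, we find that
\begin{equation}\label{early}
U_\tau>H/8\qquad\P_\theta\mbox{-a.s.}
\end{equation}

Take $t=\delta H$, where $\delta\max_K(\nu+1)/b=1/16$. By \eqref{Gdec}, \eqref{Lyap}, and \eqref{Wald} with $\bv=(1,-1)^\top$, we have $\E_\theta|G_t/t-I(\theta)|^2\le C/H$ on $K$. Hence $\P_\theta(\tau<t)\le\P_\theta(U_t>H/8)\le C/H$. Let $\check\theta$ minimise $|I(\cdot)-G_{t\wedge\tau}/t|$ over $K$. This statistic is available at time $\tau$, and $\E_\theta|\check\theta-\theta|^2\le C/H$ on $K$.

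The first term in \eqref{three} is the mutual information between $\theta\sim\Pi$ and the data. It is therefore at least the differential entropy of $\Pi$ minus that of $\theta-\check\theta$. Gaussian laws maximise entropy for a given second moment, and the dimension is two. So this term is at least $\ln H-C$.

\emph{The second term.} By \eqref{lik} and \eqref{subG}, for $\theta'=(\nu',b')^\top\in\Theta_+$,
\[
\E_\theta\,\frac{L_\tau(\theta')}{L_\tau(\theta)}\,e^{Hs\wh b-Hs^2/2}\le e^{Hsb'} .
\]
Let $\theta'\to0$, so that $L_\tau(\theta')\to1$. Fatou's lemma and integration in $s$ give $\E_\theta\big(\mathcal W/L_\tau(\theta)\big)\le1$. The left side equals $\overline\E(\mathcal W/\overline L)$. By Jensen's inequality, the second term in \eqref{three} is nonnegative.

\emph{The third term.} Since $\E_\theta\wh b^{\,2}\ge b^2$, this term is at least $\frac H2\int b^2\dd\Pi-\frac12\ln H-C$.

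On the other hand, $\theta^\top I(\theta)\theta=b/2$. So \eqref{Wald} with $\bv=\theta$ gives, whenever $\E_\theta\tau<\infty$,
\[
\E_\theta\ln L_\tau(\theta)=\frac12\E_\theta\,\theta^\top G_\tau\theta\le\frac b4\,\E_\theta\tau+C .
\]
Inserting these bounds in \eqref{three}, we obtain
\[
\int\frac b4\Big(\E_\theta\tau-2bH-\frac2b\ln H\Big)\Pi(\dd\theta)\ge-C .
\]
By the choice of $\Pi$, this is the assertion.
\end{proof}

Theorems \ref{Th.up1} and \ref{Th.low1} immediately give the following result.

\begin{corollary}\label{Co.main}
For every compact set $K\subset\Theta_+$ of positive area, the relation \eqref{main} holds. It remains true when the infimum is taken over $\mathcal S_H$.
\end{corollary}

\begin{remark}\label{Re.deadline}
For every fixed $t$, the event $\{U_t\le H/8\}$ has positive probability. So, by \eqref{early}, no procedure with a deterministic deadline belongs to $\mathcal S_H$. The procedure of Theorem \ref{Th.up1} runs past the deterministic time $\ell/2$ only after a rejection, which has probability $O(1/H)$ on $K$.
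\end{remark}

\section{Two-dimensional sequential procedure}\label{sec.vector}

\subsection{Guaranteed estimation}

Now $B=\Id$, and $\Sigma$ is a diagonal matrix with positive diagonal entries. Put
\[
\cT(\theta)=\lambda_{\max}\big(\Sigma^{-1/2}I^{-1}(\theta)\Sigma^{-1/2}\big),\qquad\theta\in\Theta_+ .
\]
Then $H\cT(\theta)$ is the Cram\'er--Rao duration, that is, the least $t$ with $(tI(\theta))^{-1}\le\Sigma/H$. The matrix in this definition has positive entries, so its largest eigenvalue is simple. Hence $\cT$ is smooth, and there is a smooth vector field $w$ on $\Theta_+$ with
\[
\Sigma-(\cT I)^{-1}=ww^\top .
\]
Let $\nabla w$ be its Jacobian matrix, and put $\beta=(\nabla w)w+w\operatorname{div}w$. Take $\zeta\sim\cN(0,1)$ and
\begin{equation}\label{proc2}
c=A\big(1+\min(\zeta^2,\ln^2H)\big),\qquad T=(H+c)\cT,\qquad Y=\wt\theta+\frac{\zeta\,w(\wt\theta)}{\sqrt H}+\frac{\beta(\wt\theta)}H .
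\end{equation}

\begin{theorem}\label{Th.up2}
For every compact set $K\subset\Theta_+$ and every positive definite diagonal matrix $\Sigma$ there are constants $C$ and $H_0$ with the following property. For each $H\ge H_0$ there is a sequential procedure $(\tau,\wh\theta)$ such that $\wh\theta\sim\cN(\theta,\Sigma/H)$ and $\E_\theta\tau<\infty$ for all $\theta\in\Theta$, and
\[
\E_\theta\tau\le H\cT(\theta)+C\qquad\mbox{for all }\theta\in K .
\]
\end{theorem}

\begin{proof}
Condition $\mathbf B_1$) follows from $\cT I\ge\Sigma^{-1}$, and $\mathbf B_2$) is clear. Let $\bv=\bv(\theta)$ minimise $\bv^\top I\bv$ subject to $\bv^\top\Sigma^{-1}\bv=1$; the minimum is $1/\cT$. A direct computation shows that the derivative of $I$ in the direction $\psi(u,\cdot)$ is $g(u)-I$. Hence $\chi=1+\cT\bv^\top(g(u)-I)\bv=\cT\bv^\top g(u)\bv\ge0$, which is $\mathbf B_3$). Since $\E\,T\le(H+2A)\cT$, it remains to prove \eqref{dom}.

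\emph{Step 1: factorisation.} Fix $z$ and a possible value $y$ of $Y$. Put $s=\zeta/\sqrt H$ and $\mu=\Sigma_0^{-1}(y-z)$. For $s$ in a small fixed interval around zero, let $\theta_s\in\cK$ solve $\theta_s+sw(\theta_s)=y$. Given $\zeta$, the value $y$ determines $\wt\theta=\theta_s+O(1/H)$. The Jacobian of $y\mapsto\wt\theta$ is
\[
\mathcal J=j(s)+O(1/H),\qquad j(s)=1/\det\big(\Id+s\nabla w(\theta_s)\big).
\]
Write $w=w(\vartheta)$, $d=z-\wt\theta$ and $R_0=\Sigma_0-ww^\top=(\cT I)^{-1}(\vartheta)-\lambda^{-1}\Id$. By the choice of $\lambda$, we have $\Sigma_0\ge R_0\ge3\lambda^{-1}\Id$. Since $HR=R_0-\frac{c}{H+c}(\cT I)^{-1}(\vartheta)$, there is a constant $C_1$ such that
\[
\varphi(d;R)\le\varphi(d;R_0/H)\,e^{\Lambda},\qquad \Lambda=c\Big(\frac{C_1}H-\frac{|d|^2}{C_1}\Big).
\]
By \eqref{proc2} and \eqref{onOmega}, $d-sw=z-y+\varepsilon/H$, where
\[
\varepsilon=\beta(y)+O\big((1+|\xi|)(|s|+1/H)\big)=O(1).
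\]
The Gaussian conditioning formula gives
\[
\varphi(\zeta;1)\,\varphi(d;R_0/H)=\varphi(d-sw;\Sigma_0/H)\,\varphi(\eta;v),
\]
with $\eta=\zeta+\sqrt H\,w^\top\Sigma_0^{-1}(d-sw)$ and $v=1-w^\top\Sigma_0^{-1}w\ge1/C$. Moreover, $\varphi(d-sw;\Sigma_0/H)\le\varphi(y-z;\Sigma_0/H)\,e^{\mu^\top\varepsilon}$. So the density on the left of \eqref{dom}, divided by $\varphi(y-z;\Sigma_0/H)$, is at most
\[
D=\iint\varphi(\eta;v)\,e^{\mu^\top\varepsilon+\Lambda}\,\mathcal J\,F(u,\wt\theta)\,\dd u\,\dd\zeta .
\]
Again we integrate only over the values allowed by $\Omega_H$. Put
\[
f(s)=s-\mu^\top w(\theta_s)+\frac{w(y)^\top\Sigma_0^{-1}\beta(y)}{H}.
\]
Fix a small $\mu_0>0$ such that, for $|\mu|\le\mu_0$, we have $1/2\le f'\le2$ and $f$ has a zero $\bar s$ in the interval above.

\emph{Step 2: the case $|\mu|>\mu_0$.} Since $|y-\wt\theta|=o(1)$, we have $|d|\ge|\mu|/C$. Hence
\[
D\le Ce^{C|\mu|}\int_\R e^{-A(1+\zeta^2)|\mu|^2/C}\,\dd\zeta ,
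\]
which is at most $1$ for large $A$.

\emph{Step 3: the case $|\mu|\le\mu_0$.} The definition of $\eta$ gives $d=R_0\Sigma_0^{-1}(d-sw)+w\eta/\sqrt H$. It follows that
\[
\zeta^2+H|\mu|^2\le C\big(1+\eta^2+H|d|^2\big).
\]
If $H|d|^2\ge2C_1^2$, then $\Lambda\le-A|d|^2/(2C_1)$. Otherwise $\zeta^2+H|\mu|^2\le C(1+\eta^2)$, and $\Lambda\le C_1c/H$. In both cases
\[
\Lambda\le-\frac{A|\mu|^2}{C}+\frac{CA(1+\eta^2)}{H}.
\]
Therefore $\varphi(\eta;v)e^\Lambda\le\varphi(\eta;v')\exp(-A|\mu|^2/C+CA/H)$, for some $v'=v+O(A/H)$.

Let $\eta_0=\sqrt Hf(s)$, and let $v_0(s)$ be the value of $v$ at $\vartheta=\theta_s$. Then
\begin{gather*}
\eta-\eta_0=O\Big((1+|\xi|)\frac{|\mu|+|s|+1/H}{\sqrt H}\Big),\qquad v'-v_0(s)=O\Big(\frac{A+|\xi|}{H}\Big),\\
\mu^\top\varepsilon-\mu^\top\beta(y)=O\big((1+|\xi|)\,|\mu|\,(|s|+1/H)\big).
\end{gather*}
These three differences are uniformly $o(1)$. Since $|s|\le|\eta_0|/\sqrt H+C|\mu|+C/H$, they are also $O\big((1+|\xi|)(1+|\eta_0|)(|\mu|^2+A/H)\big)$. Parts 1 and 2 of Lemma \ref{Le.gauss}, together with \eqref{F}, now give
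\[
D\le\exp\Big(\mu^\top\beta(y)-\frac{A|\mu|^2}C+\frac{CA}H\Big)\Big(\frac{j(\bar s)}{f'(\bar s)}+C|\mu|^2+\frac{CA}H\Big).
\]
The derivative of $\theta_s$ at $s=0$ is $-w(y)$. So, up to errors $O(|\mu|^2+1/H)$, and with $w$ evaluated at $y$,
\[
\bar s=\mu^\top w,\qquad j(\bar s)=1-\mu^\top w\operatorname{div}w,\qquad f'(\bar s)=1+\mu^\top(\nabla w)w .
\]
Thus $j(\bar s)/f'(\bar s)=1-\mu^\top\beta(y)+O(|\mu|^2+1/H)$, and the terms linear in $\mu$ cancel. We get $D\le\exp\big((C-A/C)|\mu|^2+CA/H\big)$. For large $A$ this proves \eqref{dom} with $A_1=CA$.
\end{proof}

\subsection{Optimality properties}

The matching lower bound is a form of the sequential Cram\'er--Rao inequality.

\begin{theorem}\label{Th.low2}
Let $K\subset\Theta_+$ be compact, and let $\Sigma$ be a positive definite diagonal matrix. There is a constant $C$ such that, for all $H>0$, every sequential procedure with
\[
\E_\theta\,e^{h^\top(\wh\theta-\theta)}\le e^{h^\top\Sigma h/(2H)}\qquad\mbox{for all }h\in\R^2\mbox{ and }\theta\in\Theta_+
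\]
satisfies $\E_\theta\tau\ge H\cT(\theta)-C$ at every $\theta\in K$.
\end{theorem}

\begin{proof}
Assume that $\E_\theta\tau<\infty$. By Perron's theorem, the vector $\bv=\bv(\theta)$ of the previous proof can be taken with positive entries. Then $\theta'=\theta+\bv\in\Theta_+$. Apply the hypothesis at $\theta'$ with $h=-H\Sigma^{-1}\bv$. By \eqref{lik}, Jensen's inequality and $\E_\theta\wh\theta=\theta$,
\[
\frac H2\ge\E_\theta\Big(h^\top(\wh\theta-\theta')+\ln\frac{L_\tau(\theta')}{L_\tau(\theta)}\Big)=H-\frac12\E_\theta\,\bv^\top G_\tau\bv .
\]
Now \eqref{Wald} gives $H\le\E_\theta\tau/\cT(\theta)+C$.
\end{proof}

\begin{remark}
Theorem \ref{Th.up2} does not contradict Theorem \ref{Th.low1}. Indeed $\cT(\theta)>2b/\Sigma_{22}$, so the two-dimensional procedure is already longer at the first order. Its mean square error equals $\tr\Sigma/H$ on all of $\Theta$, and $\Sigma=\Id$ gives exact confidence discs of fixed radius.
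\end{remark}

\section{Local limit theorem for the CIR models}\label{sec.LLT}

\subsection{Fixed observation time}

\begin{theorem}\label{Th.LLT}
For every compact set $\cK\subset\Theta_+$ there are $t_0,p,C>0$ such that the following holds for $t\ge t_0$ and $\theta\in\cK$. Under $\P_\theta$, the pair $(X_t,\vartheta_t)$ has a density $f_t^\theta(u,\vartheta)$, which is jointly continuous in $(t,u,\vartheta)$. For all $u>0$,
\[
\Big|\frac{2\pi}{t\sqrt{\det I(\theta)}}\,f_t^\theta(u,\theta)-q_\theta(u)\Big|\le\frac Ct\,u^pe^{-pu}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the characteristic function.} With $\cE(\theta)=(\nu+1)b/2$, we have
\[
\ln L_t(\theta)=\theta^\top\xi(X_t)+t\cE(\theta)-\nu^2V_t/4-b^2U_t/4 .
\]
The transition density of the process \citep{CIR85} is
\[
p_t^\theta(x,u)=\gamma^{\nu+1}u^\nu e^{-\gamma(u+xe^{-bt})}\sum_{n\ge0}\frac{(\gamma^2xue^{-bt})^n}{n!\,\Gamma(\nu+1+n)},\qquad\gamma=\frac b{1-e^{-bt}} .
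\]
For $s\in\R^2$, let $\theta'=(\nu',b')^\top$ with $\nu'=\sqrt{\nu^2+is_1}$ and $b'=\sqrt{b^2+is_2}$. Then
\begin{equation}\label{cf}
\E_\theta\big(e^{-i(s_1V_t+s_2U_t)/4};\,X_t\in\dd u\big)=p_t^{\theta'}(x,u)\,e^{(\theta-\theta')^\top\xi(u)-t(\cE(\theta')-\cE(\theta))}\,\dd u .
\end{equation}
Indeed, with $is_1,is_2$ replaced by positive numbers this is \eqref{lik}, and it extends by analytic continuation.

\emph{Step 2: bounds.} The arguments of $\nu'$ and $b'$ lie in $(-\pi/4,\pi/4)$. Also $r:=\re\nu'\ge\nu$ and $\re b'\ge b$. Hence $\gamma-b'$, $\gamma/b'-1$ and $\gamma^2e^{-b't}$ are $O(e^{-t/C})$, uniformly in $s$. So, for any fixed $\delta>0$ and large $t$,
\[
p_t^{\theta'}(x,u)=q_{\theta'}(u)(1+\varepsilon),\qquad|\varepsilon|\le Ce^{-t/C}e^{\delta u+|\nu'|}.
\]
Put $\mathcal A(s,u)=q_{\theta'}(u)e^{(\theta-\theta')^\top\xi(u)}$. Since $q_{\theta'}(u)=q_{\theta'}(x)e^{2\theta'^\top\xi(u)}$, we have
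\[
\mathcal A=q_{\theta'}(x)e^{(\theta+\theta')^\top\xi(u)},\qquad|\mathcal A|=|q_{\theta'}(x)q_{\theta'}(u)|^{1/2}\,e^{\theta^\top\xi(u)} .
\]
By Stirling's formula, $|q_{\theta'}(u)|\le|b'|\,(C|b'|u/r)^re^{-|b'|u/\sqrt2}$. We use the inequality $(y/r)^r\le e^y$ twice. With $y=|b'|u/\sqrt2$, it gives $|q_{\theta'}(u)|\le|b'|e^{C_1r}$ for all $u$. With $y$ a large multiple of $|b'|$, it gives $|q_{\theta'}(x)|\le|b'|e^{C|b'|-(C_1+6)r}$. Therefore
\[
|\mathcal A(s,u)|\le e^{C|b'|-2|\nu'|}\,e^{\theta^\top\xi(u)} .
\]

Next, $(\re\nu')^2-(\operatorname{Im}\nu')^2=\nu^2$, and similarly for $b'$. This implies $\re(\nu'b')\ge\nu b$. So
\[
2\re\big(\cE(\theta')-\cE(\theta)\big)=\big(\re(\nu'b')-\nu b\big)+\big(\re b'-b\big)
\]
is a sum of two nonnegative terms, and it vanishes only at $s=0$. For small $|s_2|$ we have $\re(\nu'b')\ge rb/2$, which tends to infinity with $|s_1|$. Consequently $\re(\cE(\theta')-\cE(\theta))\ge|b'|/C$ for $|s|\ge\delta$.

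These bounds show that \eqref{cf} is integrable in $s$ for large $t$. Fourier inversion then gives a jointly continuous density of $(X_t,V_t/4,U_t/4)$. If $\delta$ and $p$ are small, the region $|s|\ge\delta$ and the term $\varepsilon$ contribute $O(e^{-t/C}u^pe^{-pu})$ to this density.

\emph{Step 3: Laplace's method.} The event $\vartheta_t=\theta$ means that $(V_t,U_t)=t\,(b/\nu,(\nu+1)/b)$. At this point, the main part of the inversion integral is $(2\pi)^{-2}\int_{|s|<\delta}\mathcal A(s,u)e^{-t\Psi(s)}\dd s$, where
\[
\Psi(s)=\cE(\theta')-\cE(\theta)-\frac i4\Big(s_1\frac b\nu+s_2\frac{\nu+1}b\Big)=\frac12s^\top Ns+O(|s|^3),
\]
\[
N=\frac18\begin{pmatrix}b/\nu^3&-1/(\nu b)\\-1/(\nu b)&(\nu+1)/b^3\end{pmatrix},\qquad\det N=\frac1{64\nu^3b^2}.
\]
For $|s|<\delta$, the function $\mathcal A$ and its first two derivatives in $s$ are $O(u^pe^{-pu})$, and $\mathcal A(0,u)=q_\theta(u)$. Replace $s$ by $s/\sqrt t$ and expand. The terms of order $t^{-1/2}$ are odd in $s$ and integrate to zero. So the density equals
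\[
\frac{q_\theta(u)+O(t^{-1}u^pe^{-pu})}{2\pi t\sqrt{\det N}} .
\]
The Jacobian of $\vartheta_t\mapsto(V_t/4,U_t/4)$ at $\theta$ is $t^2/(16\nu^2b)$. Since $\det I(\theta)=1/(4\nu)$, the theorem follows.
\end{proof}

\subsection{Proof of Proposition \ref{Pr.first}}

\emph{Part 1.} Put $\gamma_t=t-T(\vartheta_t)$. This process is continuously differentiable, it is negative on $(0,\tau_0)$, and it vanishes at $\tau_0$ if $\tau_0<\infty$. Let $\Phi\ge0$ be continuous with compact support in $(0,\infty)\times\cO$. Considering the last passage of $\gamma$ from $-\epsilon$ to $0$ before $\tau_0$, we see that
\[
\Phi(X_{\tau_0},\vartheta_{\tau_0})\mathbf 1_{\{\tau_0<\infty\}}\le\liminf_{\epsilon\to0}\frac1\epsilon\int_0^\infty\Phi(X_t,\vartheta_t)\,|\dot\gamma_t|\,\mathbf 1_{\{-\epsilon<\gamma_t<0\}}\,\dd t .
\]
Here $\dot\gamma_t=1-\nabla T(\vartheta_t)^\top\psi(X_t,\vartheta_t)/t$, which equals $\chi(X_t,\vartheta_t)\ge0$ when $\gamma_t=0$. Let $\theta\in\cK$. By Fatou's lemma and the continuity in Theorem \ref{Th.LLT}, the pair $(X_{\tau_1},\vartheta)$ has on $\Omega_H$ a $\P_\theta$-density bounded by $\chi(u,\vartheta)f^\theta_{T(\vartheta)}(u,\vartheta)$.

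To pass to $\m_\zeta$, we divide by $\varphi(\wt\theta-\theta;G^{-1})$. By \eqref{lik} and continuity, the quotient does not depend on $\theta$, so we may evaluate it at $\theta=\vartheta$. By \eqref{MLE},
\[
\varphi(\wt\theta-\vartheta;G^{-1})=\frac{T(\vartheta)\sqrt{\det I(\vartheta)}}{2\pi}\,e^{-\xi^\top G^{-1}\xi/2}.
\]
Hence Theorem \ref{Th.LLT} bounds the $\m_\zeta$-density of $(X_{\tau_1},\vartheta)$ on $\Omega_H$ by
\[
\chi(u,\vartheta)\Big(q_\vartheta(u)+\frac CHu^pe^{-pu}\Big)\Big(1+\frac{C|\xi(u)|^2}H\Big).
\]
For fixed $u$, the map $\vartheta\mapsto\wt\theta=\vartheta+(TI)^{-1}(\vartheta)\xi(u)$ differs from the identity by $O(|\xi|/H)$ in the $C^1$ norm on the convex set $\cO$. It is therefore injective, with Jacobian $1+O(|\xi|/H)$. By $\mathbf B_1$) and $\mathbf B_2$), both $\chi$ and $\nabla_\vartheta\chi$ are $O(u+1/u)$. So, with a smaller $p>0$, we can take
\[
F(u,\wt\theta)=\chi(u,\wt\theta)\,q_{\wt\theta}(u)+\frac CH\,u^{p-1}e^{-pu}.
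\]
The first summand integrates to one, and \eqref{F} follows.

\emph{Part 2.} Let $\theta\in K$ and $M=M_{\tau_1}$. Then $\E_\theta M=0$ and $\E_\theta|M|^2\le\ell/2$. Fix a small $\delta>0$. By Markov's inequality and \eqref{Lyap}, the event $\{|M|\le\delta H,\ |\xi|\le\ln^2H\}$ has probability at least $1-C/H$.

On this event, \eqref{Gdec} and $\tr G\ge H/C_0$ give $\tau_1\ge H/C$ and $|I(\vartheta)-I(\theta)|\le C\delta$. Thus $\vartheta\in\cO$ if $\delta$ is small. Since $\tau_1\le T(\vartheta)$, we then have $\tr G\le\ell/4$, and so $\tau_1=\tau_0$. This proves that $\P_\theta(\Omega_H^c)\le C/H$.

On $\Omega_H$ we have $\tau_1=T(\vartheta)$ and $\vartheta-\theta=\tau_1^{-1}I^{-1}(\vartheta)(M-\xi)$. Taylor's formula gives
\[
\tau_1-T(\theta)=\tau_1\Big(1-\frac{T(\theta)}{T(\vartheta)}\Big)=\frac{\nabla T(\theta)^\top I^{-1}(\theta)}{T(\theta)}\,(M-\xi)+O\Big(\frac{|M-\xi|^2}H\Big).
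\]
On $\Omega_H$ we also have $\varphi(\wt\theta-\theta;G^{-1})\le CHe^{-H|\wt\theta-\theta|^2/C}$. So \eqref{mm} and \eqref{F} give $\E_\theta|\xi|^2\mathbf 1_{\Omega_H}\le C$. By the Cauchy--Schwarz inequality, $|\E_\theta M\mathbf 1_{\Omega_H}|=|\E_\theta M\mathbf 1_{\Omega_H^c}|\le C$. Finally, $\E_\theta\tau_1\mathbf 1_{\Omega_H^c}\le C$, because $\tau_1\le\ell/2$. Hence $\E_\theta\tau_1\le T(\theta)+C$. \qed

\section{Conclusion}\label{sec.concl}

The results and their limits are as follows.
\begin{itemize}
\item When $a$ is unknown, an estimator with law $\cN(b,1/H)$ requires the mean duration $2bH+(2/b)\ln H+O(1)$. This holds in the minimax sense on compact subsets of $\{a>\sigma/2,\ b>0\}$ of positive area (Corollary \ref{Co.main}). The guarantee is incompatible with a deterministic deadline (Remark \ref{Re.deadline}).
\item For the pair $(a,b)$ and a diagonal covariance matrix, exact normality costs only a bounded mean time beyond the Cram\'er--Rao bound, uniformly on compact subsets of the same region (Theorems \ref{Th.up2} and \ref{Th.low2}).
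\item Both procedures remain exactly Gaussian, with finite mean duration, for $a\le\sigma/2$. We do not claim that they are optimal there, or among procedures that guarantee only a mean square error. The constants are not explicit, and the numerical evaluation of the measures $r_z$ is not studied.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{Le.crude}}

Let $(D_0,E_0)$ be $(1,0)$ or $(0,1)$. We construct a predictable process $h$ with values in $\{0,\pm1\}$ which brings both
\[
D_t=D_0-\int_0^th_s\,\dd s\qquad\mbox{and}\qquad E_t=E_0-\int_0^th_s(X_s-1)\,\dd s
\]
to zero in finite time. We work in rounds $n=0,1,\dots$, and write $d=2^{-n}$. Each round has two phases.
\begin{enumerate}
\item Use $h=\operatorname{sign}(E)\,\mathbf 1_{[1+d,\,1+2d]}(X)$ until $E=0$.
\item Use $h=\operatorname{sign}(D)\,\mathbf 1_{[1,\,1+d/8]}(X)$ until $D=0$.
\end{enumerate}
Suppose that $|D|+|E|/d\le d^2$ at the start of round $n$, as is true for $n=0$. Then $\int|h|\,\dd t\le d^2$ over each phase. The round ends with $D=0$ and $|E|\le d^3/8$, so the same inequality holds at the start of round $n+1$. In total, $\int|h|\,\dd t\le8/3$.

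We now bound the mean duration of a phase. Let $\mathcal I\subset[1,3]$ be its interval, and put $q(\mathcal I)=\int_{\mathcal I}q_\theta\ge d/C$. Define $f$ by
\[
f'(u)=\frac1{uq_\theta(u)}\int_0^u\Big(\frac{\mathbf 1_{\mathcal I}(y)}{q(\mathcal I)}-1\Big)q_\theta(y)\,\dd y .
\]
The generator maps $f$ to $\mathbf 1_{\mathcal I}/q(\mathcal I)-1$. The integral equals $-\int_0^uq_\theta$ to the left of $\mathcal I$ and $\int_u^\infty q_\theta$ to the right of it, and its modulus never exceeds one. So $f$ is smooth at zero, it attains its minimum on $\mathcal I$, and $|f'|\le C$ uniformly in $\mathcal I$. By It\^o's formula and localisation, a phase started at $u_0$ has mean duration at most
\[
\frac{d^2}{q(\mathcal I)}+f(u_0)-\min f\le Cd+C\max_{y\in\mathcal I}|y-u_0| .
\]
Every nontrivial phase except the first one starts in $[1,1+4d]$. Hence all the rounds together have mean duration at most $C(1+u)$, where $u$ is the initial value. They end at a point of $[1,3]$, with $D=E=0$. Therefore
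\[
\int h\,\dd X=(a-b)D_0-bE_0+N,\qquad N=\int h\sqrt{2X}\,\dd W,\qquad\langle N\rangle\le16 .
\]

The bracket $\langle N\rangle$ is observable. Add an independent standard Gaussian variable multiplied by $\sqrt{16-\langle N\rangle}$. The error is then exactly $\cN(0,16)$, because $\E_\theta\exp(isN+s^2\langle N\rangle/2)=1$. Two successive runs thus give independent Gaussian estimators of $a-b$ and $-b$. They yield an unbiased Gaussian estimator of $\theta$ with a fixed covariance matrix. By the strong Markov property, repetitions are independent. Averaging $O(\ell)$ of them and adding a Gaussian noise gives the law $\cN(\theta,\ell^{-1}\Id)$. All constants are locally bounded in $\theta\in\Theta$. \qed

\subsection{Elementary estimates}

\begin{lemma}\label{Le.gauss}
Let $C_1\ge1$. The constants below depend only on $C_1$.
\begin{enumerate}
\item If $1/C_1\le v\le C_1$ and $|\Delta_1|+|\Delta_2|\le1/(2C_1)$, then
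\[
\varphi(\eta+\Delta_1;v+\Delta_2)\le\varphi(\eta;v)+C(|\Delta_1|+|\Delta_2|)\,e^{-\eta^2/C}.
\]
\item Let $f'\ge1/C_1$, $v\ge1/C_1$ and $j\ge0$ on $\R$. Suppose that $f'$, $v$, $j$ and their first two derivatives are bounded by $C_1$. If $f(\bar s)=0$, then
\[
\int_\R\sqrt H\,\varphi\big(\sqrt Hf(s);v(s)\big)\,j(s)\,\dd s=\frac{j(\bar s)}{f'(\bar s)}+O(1/H).
\]
\item If $\rho\ge0$ and $|k|\le1/2$, then $\ln\cosh(\rho k(1-k))\le\rho^2k^2/2+12k^2$.
\end{enumerate}
\end{lemma}

In the applications of part 2 the functions are given on an interval, and only an upper bound is needed. We extend them to $\R$ with comparable bounds.

\begin{proof}
Part 1 follows from the mean value theorem. For part 2, substitute $\eta=\sqrt Hf(s)$, and expand $v$ and $j/f'$ to the second order in $\eta/\sqrt H$. The term of order $H^{-1/2}$ is odd in $\eta$, and the remainder is $O(H^{-1}e^{-\eta^2/C})$.

For part 3, put $y=\rho|k|$ and $s=\min(y,y^2)$. Since $\tanh(3y/2)\le\min(1,3y/2)$, we have
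\[
\ln\cosh\big(y(1+|k|)\big)\le\ln\cosh y+\tfrac32|k|s .
\]
Moreover, $\ln\cosh y\le y^2/2-s^2/20$. For $y\le1$ this follows from the Taylor series, and for $y\ge1$ it holds because $y^{-2}\ln\cosh y$ is decreasing. It remains to note that $\frac32|k|s\le s^2/20+12k^2$.
\end{proof}

\end{document}
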